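\documentclass[12pt]{iopart}
\expandafter\let\csname equation*\endcsname\relax
\expandafter\let\csname endequation*\endcsname\relax
\usepackage{amsmath,amssymb,braket,hyperref}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\fix}{\operatorname{fix}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{pf}{\par\noindent\textit{Proof.}\ }{\hfill$\square$\par\medskip}

\begin{document}

\title{Exact asymptotic relative entropy of entanglement for time-reversal symmetric fermionic Gaussian quantum states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The mutual information of a mixed fermionic Gaussian state is easy to compute, but it does not separate quantum from classical correlations. We show that, for any number of parties and any finite number of modes, the regularised relative entropy of entanglement of a time-reversal symmetric Gaussian state is exactly half of its mutual information. Separability and copies are understood in the fermionic sense, with parity superselection. The same value is a lower bound without time-reversal symmetry, and it bounds the entanglement of every non-Gaussian state with the same two-point function. The main tool is a correlation inequality, which bounds the expectation value of a product of arbitrarily many local operators of definite parity in any Gaussian state by the product of their weighted $2$-norms. We derive it from determinants of random permutation matrices. In particular, we obtain the exact entanglement Page curve of bipartite random mixed Gaussian states with maximally degenerate spectrum, and determine the curve within a factor of two for every other spectrum.
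\end{abstract}

\section{Introduction}\label{sec:intro}

Entanglement is the part of the correlations in a quantum state that local operations and classical communication cannot create. For a pure bipartite state it is measured by the entropy of a subsystem. Since the work of Page~\cite{page}, the typical value of this entropy has been found for many ensembles, among them the pure fermionic Gaussian states~\cite{bhk,review}. Hackl, Kieburg and Maldonado~\cite{hkm} carried this programme over to mixed Gaussian states with a prescribed spectrum and computed the average mutual information for two or more parties. They noted that this quantity counts classical and quantum correlations alike, and left genuine entanglement measures as an open direction.

The measure closest to the mutual information is the relative entropy of entanglement~\cite{vedral}. The former is the relative entropy distance to the product states, and the latter is the distance to their mixtures, the separable states. It is not additive~\cite{vw}, so one considers its value per copy in the limit of many copies, which we denote by $E^\infty$. By the generalised quantum Stein's lemma~\cite{bp,hy,lami}, this is the optimal error exponent for telling a state apart from all separable ones. Evaluating $E^\infty$ requires a minimisation over the separable states of arbitrarily many copies. Exact values are therefore rare, and they mostly concern special families for which one copy already gives the answer, see~\cite{zch}.

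Fermionic Gaussian states are determined by their covariance matrix, but their mixed state entanglement has resisted this simplification. Such a state is separable only if it is a product~\cite{spee,ns}, so one cannot restrict the minimisation to Gaussian states. Known results include upper bounds from extendibility~\cite{ns}, estimates for free fields~\cite{hs}, and formulas and bounds for negativities~\cite{ssr,eez}. Recent work has shown that Gaussian decompositions need not attain the entanglement of formation~\cite{adesso}, and has studied non-additivity for fermionic copies~\cite{salek}. To our knowledge, no formula for $E^\infty$ has been available for a general class of many-mode mixed Gaussian states.

In the present work, we prove that
\begin{align}\label{eq:intro-main}
 E^\infty(\rho)=\frac12\Big[\sum_{p=1}^L S(\rho_p)-S(\rho)\Big]
\end{align}
for every time-reversal symmetric Gaussian state $\rho$ of finitely many modes, shared among any number $L$ of parties with reduced states $\rho_p$. We work throughout with parity superselection and fermionic copies. The formula covers the Gibbs states and Gaussian eigenstates of all quadratic Hamiltonians with real hopping and pairing amplitudes, and all their subsystems. Without time-reversal symmetry, we prove that the right-hand side is a lower bound, and that equality holds for the state taken together with its time reverse. Whether equality holds for such a state on its own is left open. The lower bound extends to all non-Gaussian states with the same covariance matrix, in the spirit of Gaussian extremality for bosons~\cite{wgc}.

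Behind~\eqref{eq:intro-main} lies the correlation inequality
\begin{align}\label{eq:intro-corr}
 \big|\Tr(\rho\,X_1\cdots X_L)\big|\leq\prod_{p=1}^L\big\|\rho_p^{1/4}X_p\,\rho_p^{1/4}\big\|_2 ,
\end{align}
which we prove for every Gaussian state and all local operators $X_p$ of definite parity. For a general state, such a bound needs H\"older's exponent $L$ in place of $2$. Relatives of~\eqref{eq:intro-corr} are Finner's inequality for networks of independent bipartite sources~\cite{finner,renou}, the Hadamard-type inequality for permanents~\cite{cll}, and an entropy bound that applies to determinantal point processes~\cite{aov}. Our proof projects many replicas onto the symmetric subspace~\cite{harrow}. For Gaussian fermions this produces the determinant of a matrix built from random permutations, which can be estimated because random permutations are asymptotically free~\cite{nica}. The argument resembles the description of the Bethe approximation by random graph covers~\cite{vontobel}. The matching upper bound on $E^\infty$ combines the pairing of a state with its complex conjugate~\cite{hw,zch}, a Chebyshev filter~\cite{aklv} and an average over the orthogonal group.

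We proceed as follows. Sec.~\ref{sec:setting} fixes the setting and states the main theorem. Sec.~\ref{sec:rmt} contains the random matrix argument. In Sec.~\ref{sec:single}, we deduce~\eqref{eq:intro-corr} and the lower bound, and illustrate the inequality with two examples. Sec.~\ref{sec:many} treats the limit of many copies and returns to the ensemble of~\cite{hkm}. Open questions are collected in Sec.~\ref{sec:summary}.

\section{Entanglement of fermionic Gaussian quantum states}\label{sec:setting}

We consider $N$ fermionic modes with Majorana operators $\gamma_{2\mu-1}=a_\mu^\dagger+a_\mu$ and $\gamma_{2\mu}=\ii(a_\mu^\dagger-a_\mu)$, so that $\{\gamma_j,\gamma_l\}=2\delta_{jl}$. For $S\subset\{1,\ldots,2N\}$, let $\gamma_S$ be the product of the $\gamma_j$ with $j\in S$ in increasing order. An operator is even (odd) if it is a linear combination of the $\gamma_S$ with $|S|$ even (odd), and in both cases we call it \emph{homogeneous}. By parity superselection, all density operators are even. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert--Schmidt norm.

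The covariance matrix $J$ of a state $\tau$ is defined by $\Tr(\tau\gamma_j\gamma_l)=\delta_{jl}+\ii J_{jl}$. It is real and antisymmetric, and satisfies
\begin{align}\label{eq:JJ}
 JJ^T\leq\id .
\end{align}
Each such matrix belongs to exactly one Gaussian state $\rho_J$, which is defined by Wick's rule
\begin{align}\label{eq:wick}
 \Tr(\rho_J\gamma_S)=\Pf(\ii J_S).
\end{align}
Here $J_S$ is the principal submatrix on $S$. The Pfaffian is $1$ for the empty set and $0$ for odd $|S|$. After an orthogonal change of the Majorana basis, one has
\begin{align}\label{eq:normal}
 \rho_J=\prod_{\mu=1}^N\frac{1-\ii y_\mu\gamma_{2\mu-1}\gamma_{2\mu}}{2},\qquad S(\rho_J)=\sum_{\mu=1}^N s(y_\mu),
\end{align}
where $y_\mu\in[0,1]$ are the singular values of $J$ and $s(y)=-\frac{1+y}{2}\log\frac{1+y}{2}-\frac{1-y}{2}\log\frac{1-y}{2}$. If all $y_\mu<1$, then $\log\rho_J$ is a polynomial of degree two in the $\gamma_j$. We use the standard closure properties~\cite{bravyi}: tensor products and reduced states of Gaussian states are Gaussian, and $\sqrt{G}\rho\sqrt{G}$ is a non-negative multiple of a Gaussian state whenever $G$ and $\rho$ are.

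We split the modes into $L\geq2$ consecutive groups, called parties. Party $p$ owns a set $V_p$ of Majorana indices and the full matrix algebra $\mathcal A_p$ that they generate. Traces and norms of operators in $\mathcal A_p$ refer to the Fock space of that party, and $J_{pq}$ denotes the block of $J$ on $V_p\times V_q$. Even operators of different parties commute, and in the Jordan--Wigner representation their product is their tensor product. The mutual information of the $L$ parties is
\begin{align}
 I(\tau)=\sum_{p=1}^LS(\tau_p)-S(\tau).
\end{align}

A state is \emph{separable} if it is a mixture of products $\sigma_1\otimes\cdots\otimes\sigma_L$ of even states, see~\cite{bcw}. Equivalently, it is a mixture of \emph{product vectors} $a_1\otimes\cdots\otimes a_L$ in which each factor has a definite parity. With $D(\tau\|\sigma)=\Tr[\tau(\log\tau-\log\sigma)]$, we set
\begin{align}
 E(\tau)=\min_{\sigma\ {\rm separable}}D(\tau\|\sigma),\qquad E^\infty(\tau)=\lim_{n\to\infty}\frac{E(\tau^{\otimes n})}{n}.
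\end{align}
In $\tau^{\otimes n}$, party $p$ holds its modes from all copies. The copies are fermionic, meaning that Majorana operators of different copies anticommute. The limit exists by subadditivity, and $E^\infty\leq E\leq I$. Admixing a fraction $\eta$ of the maximally mixed state to $\sigma$ raises $D(\tau\|\sigma)$ by at most $-\log(1-\eta)$. Hence, lower bounds on $E$ need only be checked for invertible $\sigma$.

The \emph{time reverse} of $\rho=\rho_J$ is $\bar\rho=\rho_{-J}$. We call $\rho$ \emph{time-reversal symmetric} with respect to the partition if
\begin{align}\label{eq:TR}
 RJR^T=-J\qquad\text{for some orthogonal matrix}\quad R=R_1\oplus\cdots\oplus R_L .
\end{align}
The substitution $\gamma\to R\gamma$ is an automorphism that preserves the set of separable states, so it leaves $E$ and $E^\infty$ unchanged. Every Gaussian state that is real in the occupation number basis satisfies~\eqref{eq:TR} for all partitions, with $R={\rm diag}(1,-1,1,-1,\ldots)$. We can now state the main result.

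\begin{theorem}\label{thm:main}
Let $\rho$ be a pure or mixed Gaussian state of finitely many fermionic modes, shared among $L\geq2$ parties.
\begin{enumerate}
\item[(a)] Every state $\tau$ with the same covariance matrix as $\rho$ satisfies $E^\infty(\tau)\geq\frac12I(\rho)$.
\item[(b)] It holds that $E^\infty(\rho\otimes\bar\rho)=I(\rho)$.
\item[(c)] If $\rho$ is time-reversal symmetric, then $E^\infty(\rho)=\frac12I(\rho)$.
\end{enumerate}
\end{theorem}

The regularisation matters. For two single modes in the state $\rho=(1-\ii y\gamma_2\gamma_3)/4$, the separable states are the diagonal ones, and $E(\rho)=I(\rho)=2E^\infty(\rho)$.

We will also need a way of turning operators into vectors. Introduce a second set of Majorana operators $\gamma'_j$ and give $\gamma'_j$ to the party that owns $\gamma_j$. Let $\Omega$ be the vacuum of the $2N$ annihilation operators $c_j=(\gamma_j+\ii\gamma_j')/2$. For an operator $X$ on the original modes, we define
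\begin{align}\label{eq:vec}
 \ket{X}=2^{N/2}X\,\Omega .
\end{align}
The vectors $\gamma_S\Omega$ form the occupation number basis of the modes $c_j$. Consequently $\braket{X|X'}=\Tr(X^\dagger X')$, and the product vectors of the doubled system are exactly the vectors $\ket{X_1\cdots X_L}$ with homogeneous $X_p\in\mathcal A_p$.

If $\rho=\rho_J$ is pure, then $\ket{\rho}$ is the state vector of $\rho\otimes\bar\rho$. Indeed, the annihilators of $\rho$ are $b=\sum_jv_j\gamma_j$ with $v\in\ker(\id+\ii J)$, and they annihilate $\ket{\rho}$. From $\gamma_j'\Omega=\ii\gamma_j\Omega$ we also get $\sum_j\bar v_j\gamma_j'\,\rho\,\Omega=\ii\rho\,b^\dagger\Omega=0$, and $\bar v$ runs through $\ker(\id-\ii J)$.

\section{Random permutations and an inequality for Pfaffians}\label{sec:rmt}

This section contains the random matrix part of the argument. In subsection~\ref{sec:words}, we show that words in random permutations have few fixed points with overwhelming probability. In subsection~\ref{sec:pfaffian}, we use this to bound sums of Pfaffians.

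\subsection{Fixed points of words in random permutations}\label{sec:words}

Let $\pi_1,\ldots,\pi_L$ be independent uniformly distributed permutations of $\{1,\ldots,k\}$, identified with their permutation matrices. A word in the letters $\pi_p^{\pm1}$ is reduced if no letter stands next to its inverse. The trace of a word $w$ is its number of fixed points, $\fix(w)$. This number is typically of order one~\cite{nica}. What we need is that a value of order $k$ is super-exponentially unlikely.

\begin{lemma}\label{lem:fix}
For every non-empty reduced word $w$ and every $\delta>0$,
\begin{align}
 \lim_{k\to\infty}\mathbb P\big(\fix(w)\geq\delta k\big)^{1/k}=0 .
\end{align}
\end{lemma}

\begin{pf}
Draw an edge of colour $p$ from each point $z$ to $\pi_p(z)$, and let $\ell$ be the length of $w$. Following the letters of $w$ from a fixed point gives a closed walk that never backtracks. A forest has no such walk. Hence the walk contains a cycle of length at most $\ell$, where loops and double edges count as cycles.

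Each of these walks has at most $\ell$ vertices, and each vertex lies on at most $\ell$ of them. If $\fix(w)\geq\delta k$, we can therefore select $r=\lceil\delta k/\ell^2\rceil$ vertex-disjoint cycles.

We estimate the expected number of ordered $r$-tuples of such cycles. For each cycle there are at most $c=\ell(2L)^\ell$ choices of its length and of the colours and directions of its edges. Once these are fixed, the tuple has some number $v$ of vertices and equally many edges, of which $v_p$ have colour $p$. The vertices can be placed in $(k)_v=k(k-1)\cdots(k-v+1)$ ways. All prescribed edges are then present with probability at most $\prod_p1/(k)_{v_p}\leq1/(k)_v$. So the expected number is at most $c^r$. One family of cycles yields $r!$ ordered tuples, whence $\mathbb P(\fix(w)\geq\delta k)\leq c^r/r!$.
\end{pf}

\subsection{The Pfaffian inequality}\label{sec:pfaffian}

\begin{proposition}\label{prop:pf}
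Let $B$ be a complex antisymmetric $2N\times2N$ matrix whose diagonal blocks $B_{pp}$ vanish. Assume that there are real positive definite matrices $Y_p$ with
\begin{align}\label{eq:schur}
 \sum_{q=1}^L B_{pq}Y_qB_{pq}^\dagger\leq Y_p\qquad\text{for all }p.
\end{align}
For each $p$, let $x_p$ be a complex function on the subsets of $V_p$, supported either on the sets of even size or on those of odd size. Then
\begin{align}\label{eq:pf}
 \Big|\sum_{S}\Pf(B_S)\prod_{p=1}^Lx_p(S\cap V_p)\Big|\leq\prod_{p=1}^L\Big(\sum_{S\subset V_p}|x_p(S)|^2\Big)^{1/2}.
\end{align}
\end{proposition}

\begin{pf}
We normalise all factors on the right-hand side to $1$. By continuity, it suffices to treat $tB$ with $0<t<1$. We rename this matrix $B$, so that~\eqref{eq:schur} holds with $t^2Y_p$ on the right.

\emph{Step 1: replicas.} We work in the exterior algebra of $\mathbb C^{2N}$ with its orthonormal basis $e_S$, and put
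\begin{align}
 \phi_B=\exp\Big(\frac12\sum_{j,l}B_{jl}\,e_j\wedge e_l\Big)=\sum_S\Pf(B_S)\,e_S .
\end{align}
Overlaps of such vectors are given, in any dimension, by the Onishi formula~\cite{onishi}
\begin{align}\label{eq:onishi}
 \braket{\phi_B|\phi_{B'}}^2=\det(\id+B^\dagger B').
\end{align}
Let $\xi_p=\sum_{S\subset V_p}\overline{x_p(S)}\,e_S$ and $\xi=\xi_1\wedge\cdots\wedge\xi_L$. Then $\xi$ is a unit vector, and the left-hand side of~\eqref{eq:pf} is $F=|\braket{\xi|\phi_B}|$.

Now take $k$ replicas, that is, pass to the exterior algebra of $\mathbb C^{2N}\otimes\mathbb C^k$. The wedge product $\Xi$ of the $k$ replicas of $\xi$ is a unit vector with $|\braket{\Xi|\phi_{B\otimes\id}}|=F^k$. For permutations $\pi=(\pi_1,\ldots,\pi_L)$, let $P_\pi=\bigoplus_p\id_{V_p}\otimes\pi_p$, and let $\widehat P_\pi$ be the unitary it induces on the exterior algebra.

Each $\xi_p$ has a definite parity, and $\widehat P_\pi$ only reorders the factors of $\Xi$. Thus $\widehat P_\pi\Xi=\chi(\pi)\Xi$ with a character $\chi(\pi)=\pm1$. The average $\mathbb E[\chi(\pi)\widehat P_\pi]$ is therefore an orthogonal projector whose range contains $\Xi$. Since $\widehat P_\pi\phi_{B\otimes\id}=\phi_{P_\pi(B\otimes\id)P_\pi^T}$, equation~\eqref{eq:onishi} gives
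\begin{align}\label{eq:replica}
 F^{2k}\leq\mathbb E\big[\chi(\pi)\braket{\phi_{B\otimes\id}|\widehat P_\pi\phi_{B\otimes\id}}\big]\leq\mathbb E\,|\det(\id+M)|^{1/2},
\end{align}
with the random matrix $M=(B^\dagger\otimes\id)P_\pi(B\otimes\id)P_\pi^T$. The functions $x_p$ have dropped out.

\emph{Step 2: moments of $M$.} We have $B^\dagger=-\overline B$. Hence the block $(p_0,p_{2j})$ of $M^j$ is the sum over $p_1,\ldots,p_{2j-1}$ of $C_{\mathbf p}\otimes w_{\mathbf p}$, where $\mathbf p=(p_0,\ldots,p_{2j})$ and
\begin{align}
\begin{split}
 C_{\mathbf p}&=(-1)^j\,\overline B_{p_0p_1}B_{p_1p_2}\cdots\overline B_{p_{2j-2}p_{2j-1}}B_{p_{2j-1}p_{2j}},\\
 w_{\mathbf p}&=\pi_{p_1}\pi_{p_2}^{-1}\cdots\pi_{p_{2j-1}}\pi_{p_{2j}}^{-1}.
\end{split}
\end{align}
Because $B_{pp}=0$, only sequences with distinct neighbouring entries contribute. For these, $w_{\mathbf p}$ is a reduced word of length $2j$, and it determines $p_1,\ldots,p_{2j}$.

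Fix $m\in\mathbb N$ and $\delta>0$. Let $\mathcal G$ be the event that every non-empty reduced word of length at most $4m$ has fewer than $\delta k$ fixed points. By Lemma~\ref{lem:fix}, its complement satisfies $\mathbb P(\mathcal G^{\rm c})^{1/k}\to0$. Below, $c_m$ denotes constants that depend only on $B$, $L$ and $m$. On $\mathcal G$ we have
\begin{align}\label{eq:traces}
 |\Tr M^j|\leq c_m\delta k\qquad\text{for }1\leq j<2m.
\end{align}

Next, $\|M^m\|_2^2$ is the sum of $\Tr(C_{\mathbf p}C_{\mathbf p'}^\dagger)\fix(w_{\mathbf p}w_{\mathbf p'}^{-1})$ over pairs of sequences with $p_0=p_0'$ and $p_{2m}=p'_{2m}$. If $\mathbf p\neq\mathbf p'$, then $w_{\mathbf p}w_{\mathbf p'}^{-1}$ reduces to a non-empty word. On $\mathcal G$, these terms contribute at most $c_m\delta k$.

For the diagonal terms, put $Y=\bigoplus_pY_p$ and $\kappa=\|Y^{-1}\|\Tr Y$. As the $Y_p$ are real, our assumption holds for $\overline B$ as well. Summing successively over $p_{2m},\ldots,p_1$, we find
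\begin{align}
 \sum_{\mathbf p}\Tr(C_{\mathbf p}C_{\mathbf p}^\dagger)\leq\|Y^{-1}\|\sum_{\mathbf p}\Tr(C_{\mathbf p}Y_{p_{2m}}C_{\mathbf p}^\dagger)\leq\kappa\,t^{4m}.
\end{align}
Schur's inequality now bounds the eigenvalues $z_\alpha$ of $M$ on the event $\mathcal G$,
\begin{align}\label{eq:hs}
 \sum_\alpha|z_\alpha|^{2m}\leq\|M^m\|_2^2\leq k\,(\kappa t^{4m}+c_m\delta).
\end{align}

\emph{Step 3: the determinant.} For all $z\in\mathbb C$,
\begin{align}\label{eq:weier}
 \log|1+z|+{\rm Re}\sum_{j=1}^{2m-1}\frac{(-z)^j}{j}\leq2m|z|^{2m}.
\end{align}
For $|z|\geq1$, each of the $2m$ terms on the left is at most $|z|^{2m}$. For $|z|\leq1$, the left-hand side is the logarithm of the modulus of a Weierstrass elementary factor, and this factor differs from $1$ by at most $|z|^{2m}$~\cite[Lemma~15.8]{rudin}.

We sum~\eqref{eq:weier} over the eigenvalues and use~\eqref{eq:traces} and~\eqref{eq:hs}. On $\mathcal G$ this gives
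\begin{align}
 \log|\det(\id+M)|\leq2k\,(m\kappa t^{4m}+c_m\delta).
\end{align}
Outside $\mathcal G$ we use $\|M\|\leq\|B\|^2$. Then~\eqref{eq:replica} becomes
\begin{align}
 F^{2k}\leq\exp\big[k(m\kappa t^{4m}+c_m\delta)\big]+\mathbb P(\mathcal G^{\rm c})\,(1+\|B\|^2)^{Nk}.
\end{align}
Taking the $k$th root and letting $k\to\infty$ yields $F^2\leq\exp(m\kappa t^{4m}+c_m\delta)$. We let first $\delta\to0$ and then $m\to\infty$, and obtain $F\leq1$.
\end{pf}

\section{Correlations and entanglement of a single copy}\label{sec:single}

In subsection~\ref{sec:corr}, we translate Proposition~\ref{prop:pf} into the correlation inequality. Subsection~\ref{sec:lower} turns it into an entanglement witness and proves Theorem~\ref{thm:main}(a). The two examples that follow are not needed for the main theorem.

\subsection{The correlation inequality}\label{sec:corr}

\begin{theorem}\label{thm:corr}
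For every Gaussian state $\rho$ and all homogeneous operators $X_p\in\mathcal A_p$,
\begin{align}\label{eq:corr}
 \big|\Tr(\rho\,X_1\cdots X_L)\big|\leq\prod_{p=1}^L\big\|\rho_p^{1/4}X_p\,\rho_p^{1/4}\big\|_2 .
\end{align}
\end{theorem}

\begin{pf}
Both sides are continuous in $J$, so we may assume $\|J\|<1$. We choose the Majorana basis of each party such that $\rho_p$ has the normal form~\eqref{eq:normal}. Then $\rho_p$ is a product of one-mode states $r_\mu=(1-\ii x_\mu\gamma_{2\mu-1}\gamma_{2\mu})/2$ with $0\leq x_\mu<1$. The only non-zero entries of the diagonal blocks of $J$ are $J_{2\mu-1,2\mu}=-J_{2\mu,2\mu-1}=x_\mu$. Let $J^\circ$ be $J$ with these blocks set to zero.

Define $\tilde\gamma_S$ by replacing every factor $\gamma_{2\mu-1}\gamma_{2\mu}$ of $\gamma_S$ with $\gamma_{2\mu-1}\gamma_{2\mu}-\ii x_\mu$. The Pfaffian~\eqref{eq:wick} is a signed sum over the pairings of $S$. Those containing the neighbouring pair $\{2\mu-1,2\mu\}$ add up to $\ii x_\mu\Tr(\rho\gamma_{S\setminus\{2\mu-1,2\mu\}})$. By inclusion--exclusion, the subtractions remove exactly the pairings that contain at least one such pair. Hence
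\begin{align}\label{eq:wick2}
 \Tr(\rho\,\tilde\gamma_{S\cap V_1}\cdots\tilde\gamma_{S\cap V_L})=\Tr(\rho\,\tilde\gamma_S)=\Pf(\ii J^\circ_S).
\end{align}

For a single mode, let $g$ run through $1$, $\gamma_{2\mu-1}$, $\gamma_{2\mu}$ and $\gamma_{2\mu-1}\gamma_{2\mu}-\ii x_\mu$. A computation with $2\times2$ matrices shows that the four operators $r_\mu^{1/4}g\,r_\mu^{1/4}$ are orthogonal, with squared norms
\begin{align}
 1,\qquad\sqrt{1-x_\mu^2},\qquad\sqrt{1-x_\mu^2},\qquad1-x_\mu^2 .
\end{align}
We introduce the diagonal matrices $Y_p=(\id-J_{pp}J_{pp}^T)^{1/2}$ and $Y=\bigoplus_pY_p$. The Hilbert--Schmidt product factorises over the modes. So the operators $\rho_p^{1/4}\tilde\gamma_S\rho_p^{1/4}$ with $S\subset V_p$ are orthogonal, with squared norms $\prod_{j\in S}Y_{jj}$. We expand
\begin{align}
 X_p=\sum_{S\subset V_p}x_p(S)\Big(\prod_{j\in S}Y_{jj}^{-1/2}\Big)\tilde\gamma_S .
\end{align}
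By~\eqref{eq:wick2}, inequality~\eqref{eq:corr} is then precisely~\eqref{eq:pf} for $B=\ii Y^{-1/2}J^\circ Y^{-1/2}$.

It remains to check~\eqref{eq:schur}. The diagonal blocks of~\eqref{eq:JJ} read $\sum_{q\neq p}J_{pq}J_{pq}^T\leq Y_p^2$. Therefore
\begin{align}
 \sum_qB_{pq}Y_qB_{pq}^\dagger=Y_p^{-1/2}\Big(\sum_{q\neq p}J_{pq}J_{pq}^T\Big)Y_p^{-1/2}\leq Y_p ,
\end{align}
and Proposition~\ref{prop:pf} applies.
\end{pf}

\subsection{An entanglement witness and the lower bound}\label{sec:lower}

Theorem~\ref{thm:corr} holds for any number of parties, so we can add a purifying system at no cost.

\begin{proposition}\label{prop:witness}
Let $\rho$ be Gaussian and $\omega=\rho_1\otimes\cdots\otimes\rho_L$. Then every separable state $\sigma$ satisfies
\begin{align}\label{eq:witness}
 \Tr(\sigma\sqrt\rho)\leq\Tr(\sigma\sqrt\omega).
\end{align}
\end{proposition}

\begin{pf}
It suffices to consider a product vector $a=a_1\otimes\cdots\otimes a_L$. Let $\psi$ be a Gaussian purification of $\rho$, for instance $\ket{\sqrt\rho}$, and regard all the added modes as party $L+1$. Since $\psi$ has a definite parity, it has a Schmidt decomposition $\psi=\sum_\alpha\sqrt{\lambda_\alpha}\,u_\alpha\otimes v_\alpha$ into vectors of definite parity, where the parity of $u_\alpha$ fixes that of $v_\alpha$. Thus $a_{L+1}=\sum_\alpha\braket{a|u_\alpha}v_\alpha$ has a definite parity, and
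\begin{align}
 \braket{a\otimes a_{L+1}|\psi}=\braket{a_{L+1}|\sqrt{\rho_{L+1}}|a_{L+1}}=\braket{a|\sqrt\rho|a}.
\end{align}
We apply~\eqref{eq:corr} to $\psi$ with $X_p=\ket{a_p}\bra{a_p}$ for $p=1,\ldots,L+1$. This gives
\begin{align}
 \braket{a|\sqrt\rho|a}^2\leq\braket{a|\sqrt\rho|a}\prod_{p=1}^L\braket{a_p|\sqrt{\rho_p}|a_p},
\end{align}
which implies the claim.
\end{pf}

To pass to relative entropies, we use Lieb's triple matrix inequality~\cite{lieb73} in the form given by Sutter, Berta and Tomamichel~\cite{sbt}. For Hermitian matrices $H_1,H_2,H_3$, it states that
\begin{align}\label{eq:sbt}
 \log\Tr e^{H_1+H_2+H_3}\leq\int_{-\infty}^\infty{\rm d}u\,\beta_0(u)\log\Tr\Big[e^{H_1}e^{\frac{1+\ii u}{2}H_2}e^{H_3}e^{\frac{1-\ii u}{2}H_2}\Big],
\end{align}
with the probability density $\beta_0(u)=\frac\pi2[\cosh(\pi u)+1]^{-1}$.

Let $\rho=\rho_J$ and $0<t<1$. Write $\rho^{(t)}=\rho_{tJ}$, and let $\omega^{(t)}$ be the product of its reduced states. Both are invertible. For an invertible separable state $\sigma$, we choose
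\begin{align}
 H_1=\log\sigma,\qquad H_2=-\tfrac12\log\omega^{(t)},\qquad H_3=\tfrac12\log\rho^{(t)} .
\end{align}
The trace in the integrand of~\eqref{eq:sbt} is then $\Tr[\sigma_u(\rho^{(t)})^{1/2}]$, where
\begin{align}
 \sigma_u=(\omega^{(t)})^{-(1-\ii u)/4}\,\sigma\,(\omega^{(t)})^{-(1+\ii u)/4}.
\end{align}
Powers of $\omega^{(t)}$ are products of even local operators, so $\sigma_u$ is a positive multiple of a separable state. By~\eqref{eq:witness}, the trace is at most $\Tr[\sigma_u(\omega^{(t)})^{1/2}]=1$. Hence $\log\Tr e^H\leq0$ for $H=H_1+H_2+H_3$. The Gibbs variational principle, $\Tr(\tau H)+S(\tau)\leq\log\Tr e^H$, now yields for every state $\tau$
\begin{align}\label{eq:linear}
 E(\tau)\geq\frac12\Tr\big[\tau(\log\rho^{(t)}-\log\omega^{(t)})\big].
\end{align}

Both logarithms have degree two in the Majorana operators. If $\tau$ has covariance matrix $J$, we may therefore replace it by $\rho$ on the right. The normal form~\eqref{eq:normal} gives
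\begin{align}
 \Tr(\rho\log\rho^{(t)})=\sum_{\mu}\sum_\pm\frac{1\pm y_\mu}{2}\log\frac{1\pm ty_\mu}{2}\;\longrightarrow\;-S(\rho)\qquad(t\to1),
\end{align}
and likewise for each reduced state. Thus $E(\tau)\geq I(\rho)/2$. Since $\tau$ is even, $\tau^{\otimes n}$ has the same covariance matrix as $\rho^{\otimes n}$, and so $E(\tau^{\otimes n})\geq nI(\rho)/2$. This proves Theorem~\ref{thm:main}(a).

Two consequences are worth noting. First, $I(\tau)\geq E(\tau)\geq I(\rho)/2$, so the mutual information of any fermionic state is at least half of the Gaussian value computed from its two-point function. Second, for a Slater determinant in which every mode is a party, $E$ is the Shannon entropy of the associated determinantal point process. In this special case, the single-copy bound reduces to the entropy inequality of Anari, Oveis Gharan and Vinzant~\cite{aov}.

\subsection{Example 1: No common random bit for three parties}

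Let each party perform an arbitrary measurement, Gaussian or not, with even effects $0\leq X_p\leq\id$. Then $\|\rho_p^{1/4}X_p\rho_p^{1/4}\|_2^2\leq\Tr(\rho_pX_p)$. By Theorem~\ref{thm:corr}, the outcomes $z_p$ obey
\begin{align}
 \mathbb P(z_1,\ldots,z_L)^2\leq\prod_{p=1}^L\mathbb P(z_p).
\end{align}
This is the inequality known for networks of independent bipartite sources~\cite{finner,renou}, although no network structure has been assumed. Suppose that three parties share only a Gaussian state and each outputs an unbiased bit without communicating. Then all three bits agree with probability at most $1/\sqrt2$, however many modes or copies are used.

\subsection{Example 2: Gaussian maximisers and the closest product state}

The second example is a fermionic counterpart, for $2$-norms, of Lieb's theorem on the maximisers of Gaussian kernels~\cite{lieb90}. Let $\Lambda(\rho)$ be the maximum of $|\Tr(\rho X_1\cdots X_L)|$ over homogeneous $X_p\in\mathcal A_p$ with $\|X_p\|_2=1$.

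\begin{theorem}\label{thm:max}
For a Gaussian state $\rho$, the maximum $\Lambda(\rho)$ is attained at positive multiples of Gaussian states. For two Gaussian states, $\Lambda(\rho\otimes\rho')=\Lambda(\rho)\Lambda(\rho')$.
\end{theorem}

\begin{pf}
By continuity and compactness, we may assume that the states are invertible. Let $G_1,\ldots,G_L$ be maximisers among the positive multiples of Gaussian states with unit $2$-norm, and let $\lambda>0$ be the value they attain. With the other factors held fixed, this value equals $\Tr(F_pG_p)$. Here $F_p$ is the partial trace, onto party $p$, of $\rho$ multiplied on both sides by $\prod_{q\neq p}\sqrt{G_q}$. It is an invertible positive multiple of a Gaussian state. Hence $F_p/\|F_p\|_2$ is an admissible competitor, and the Cauchy--Schwarz inequality forces
\begin{align}\label{eq:stationary}
 F_p=\lambda G_p\qquad\text{for all }p.
\end{align}
In particular, $G=G_1\otimes\cdots\otimes G_L$ is invertible, and $\sqrt G\rho\sqrt G/\lambda$ is a Gaussian state with reduced states $G_p^2$. We apply~\eqref{eq:corr} to this state and the operators $G_p^{-1/2}X_pG_p^{-1/2}$. The result is $|\Tr(\rho X_1\cdots X_L)|\leq\lambda\prod_p\|X_p\|_2$, so that $\Lambda(\rho)=\lambda$.

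This last step applies to any invertible normalised Gaussian solution of~\eqref{eq:stationary}. Tensor products of such solutions for $\rho$ and $\rho'$ are solutions for $\rho\otimes\rho'$, which proves multiplicativity.
\end{pf}

For pure $\rho$, the map~\eqref{eq:vec} identifies $\Lambda(\rho)^2$ with the largest fidelity between $\rho\otimes\bar\rho$ and a product vector. States of this form describe spin-$\frac12$ fermions whose two spin species are decoupled and related by time reversal. Their closest product state can thus be chosen Gaussian, and their geometric entanglement $-\log\Lambda(\rho)^2$ is additive. If all $\rho_p$ are maximally mixed, then~\eqref{eq:corr} is saturated by $X_p\propto\id$, and the geometric entanglement is exactly $N\log2$.

\section{Entanglement in the limit of many copies}\label{sec:many}

We now construct separable states that match the lower bound. Pure states are treated in subsection~\ref{sec:pure} and mixed ones in subsection~\ref{sec:mixed}. Subsection~\ref{sec:page} applies the result to random Gaussian states.

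\subsection{Pure states}\label{sec:pure}

Let $\rho$ be a pure Gaussian state. Our aim is to show that
\begin{align}\label{eq:pure}
 E^\infty(\rho\otimes\bar\rho)\leq\sum_{p=1}^LS(\rho_p).
\end{align}
We take an even number $n\geq4$ of copies and write $P=\rho^{\otimes n}$, a projector of rank one. By Sec.~\ref{sec:setting}, $\ket P$ is the state vector of $(\rho\otimes\bar\rho)^{\otimes n}$. We will approximate it by a superposition of product vectors with small total weight.

Call $U_1\cdots U_L$ a \emph{local unitary} if each $U_p$ is a homogeneous unitary on the $n$ copies of party $p$. Local unitaries form a group that contains all Majorana monomials. For an operator $X$, let $\nu(X)$ be the minimum of $\sum_\alpha|c_\alpha|$ over all finite expansions $X=\sum_\alpha c_\alpha U^{(\alpha)}$ in local unitaries. This is a submultiplicative norm. The approximation is a product of three operators.

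The first one is a Haar average. A rotation $O\in{\rm SO}(n)$ of the copy index of the creation operators is implemented on Fock space by its second quantisation $\Gamma(O)$, which is a local unitary. It preserves the covariance matrix $J\otimes\id_n$, and hence the range of $P$. It acts trivially on this line, since ${\rm SO}(n)$ has no non-trivial characters. So the projector $\Pi=\int{\rm d}O\,\Gamma(O)$ satisfies $\Pi P=P$ and $\nu(\Pi)\leq1$. Its rank is a moment of the characteristic polynomial, whose growth for fixed $N$ and even $n$ was computed by Keating and Snaith~\cite{ks},
\begin{align}\label{eq:ks}
 \Tr\Pi=\int_{{\rm SO}(n)}{\rm d}O\,\det(\id+O)^N=\mathcal O\big(n^{N(N-1)/2}\big).
\end{align}

The second operator removes the remaining invariant vectors. Let $K$ count the quasi-particle excitations above $\rho$ in all copies. Its eigenvalues lie in $\{0,1,\ldots,Nn\}$, and $P$ projects onto its kernel. As $K$ is a sum of $n$ copies of one quadratic operator, $Z=\id+(\id-K)/(Nn)$ obeys $\nu(Z)\leq c$ with a constant $c$ independent of $n$. With the Chebyshev polynomial $T_d$ of degree $d=\lceil n^{2/3}\rceil$, we put
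\begin{align}
 Q=\frac{T_d(Z)}{T_d\big(1+1/(Nn)\big)} .
\end{align}
The recurrence $T_{d+1}(z)=2zT_d(z)-T_{d-1}(z)$ gives $\nu(Q)\leq(2c+1)^d=e^{o(n)}$. On the range of $P$ we have $Q=\id$. On its complement, the spectrum of $Z$ lies in $[0,1]$, where $|T_d|\leq1$. Using $T_d(1+\epsilon)\geq\frac12(1+\sqrt{2\epsilon})^d$, we find
\begin{align}\label{eq:PiQ}
 \|\Pi Q-P\|_2\leq\sqrt{\Tr\Pi}\;\|Q-P\|\leq2\sqrt{\Tr\Pi}\,\Big(1+\sqrt{2/(Nn)}\Big)^{-d}.
\end{align}
The last factor decays exponentially in $n^{1/6}$, so~\eqref{eq:PiQ} tends to zero by~\eqref{eq:ks}.

The third operator restricts to typical subspaces. Fix $\delta>0$, and let $\Theta_p$ be the spectral projector of $\rho_p^{\otimes n}$ for the eigenvalues that are at least $e^{-n[S(\rho_p)+\delta]}$. It is even and has rank at most $e^{n[S(\rho_p)+\delta]}$. By the law of large numbers, $\Tr(\rho_p^{\otimes n}\Theta_p)\to1$. For $\Theta=\Theta_1\otimes\cdots\otimes\Theta_L$, it follows that $\|P\Theta-P\|_2^2=\Tr[P(\id-\Theta)]\to0$.

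Altogether, $X=\Pi Q\Theta$ satisfies $\|X-P\|_2\to0$, and
\begin{align}
 \ket X=\sum_\alpha c_\alpha\ket{U^{(\alpha)}\Theta}\qquad\text{with}\qquad\sum_\alpha|c_\alpha|\leq e^{o(n)} .
\end{align}
Each $\ket{U^{(\alpha)}\Theta}$ is a product vector of squared norm $\Tr\Theta$. The Cauchy--Schwarz inequality gives
\begin{align}
 \ket X\bra X\leq\Big(\sum_\alpha|c_\alpha|\Big)\sum_\alpha|c_\alpha|\ket{U^{(\alpha)}\Theta}\bra{U^{(\alpha)}\Theta}\leq e^{o(n)}\,(\Tr\Theta)\,\sigma_n
\end{align}
for a separable state $\sigma_n$. As the logarithm is operator monotone, the normalised state $\tau_n=\ket X\bra X/\|X\|_2^2$ has
\begin{align}
 E(\tau_n)\leq n\sum_{p=1}^L[S(\rho_p)+\delta]+o(n).
\end{align}

Finally, we use asymptotic continuity~\cite[Lemma~7]{winter}, which holds for the relative entropy distance to any closed convex set of states containing the maximally mixed one. For two states at trace distance $\epsilon$ in dimension $\mathcal D$, it bounds the difference of the distances by $\epsilon\log\mathcal D+2\log2$. Here $\log\mathcal D=2Nn\log2$, and the trace distance between $\tau_n$ and $(\rho\otimes\bar\rho)^{\otimes n}$ tends to zero. Their values of $E$ thus differ by $o(n)$. Dividing by $n$ and letting $n\to\infty$ and then $\delta\to0$ proves~\eqref{eq:pure}.

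\subsection{Mixed states}\label{sec:mixed}

The step to mixed states is an argument of Plenio, Virmani and Papadopoulos~\cite{pvp}. Let $\Phi$ be a pure state of $L+1$ parties, with reduced state $\tau$ on the first $L$. Let $\sigma$ be an invertible separable state of the $L+1$ parties. Its reduced state $\sigma'$ is separable, and $\sigma\leq\sigma'\otimes\id$. Hence
\begin{align}
 D(\Phi\|\sigma)=-\Tr(\Phi\log\sigma)\geq-\Tr(\tau\log\sigma')=D(\tau\|\sigma')+S(\tau).
\end{align}
This shows $E(\tau)\leq E(\Phi)-S(\tau)$, and the same inequality follows for $E^\infty$.

For a mixed Gaussian state $\rho$, let $\Phi$ be the tensor product of a Gaussian purification of $\rho$ and its time reverse. Then $\tau=\rho\otimes\bar\rho$ has entropy $2S(\rho)$, and~\eqref{eq:pure} for $L+1$ parties yields
\begin{align}
 E^\infty(\rho\otimes\bar\rho)\leq\sum_{p=1}^LS(\rho_p)+S(\rho)-2S(\rho)=I(\rho).
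\end{align}
The opposite inequality is Theorem~\ref{thm:main}(a), because $I(\rho\otimes\bar\rho)=2I(\rho)$. This proves part~(b).

If~\eqref{eq:TR} holds, a local orthogonal transformation maps $\rho\otimes\bar\rho$ to $\rho\otimes\rho$. Then $I(\rho)=E^\infty(\rho\otimes\rho)=2E^\infty(\rho)$, which proves part~(c) and completes the proof of Theorem~\ref{thm:main}.

\subsection{The entanglement of random mixed Gaussian states}\label{sec:page}

In the ensemble of~\cite{hkm}, the singular values $y_1,\ldots,y_N$ of $J$ are fixed, and $J$ is conjugated by a Haar distributed matrix in ${\rm O}(2N)$. Theorem~\ref{thm:main} holds for each sample. For every spectrum and every partition, the ensemble averages therefore satisfy
\begin{align}
 \tfrac12\braket{I}\leq\braket{E^\infty(\rho)}\leq\braket{I}\qquad\text{and}\qquad\braket{E^\infty(\rho\otimes\bar\rho)}=\braket{I},
\end{align}
where $\braket I$ is the quantity computed in~\cite{hkm}.

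In the two examples worked out there, every sample is time-reversal symmetric, so that $E^\infty=I/2$ exactly. The first is a pair of single modes. The singular value decomposition brings the block $J_{12}$ to anti-diagonal form, and then~\eqref{eq:TR} holds with $R={\rm diag}(1,-1,1,-1)$.

The second is a bipartition into $N_A\leq N_B$ modes at maximal degeneracy, $y_1=\cdots=y_N=y$. Here $J=yJ_0$, where $J_0$ belongs to a pure state. Local orthogonal transformations turn this pure state into a product of pairs $\cos\theta_\mu\ket{00}+\sin\theta_\mu\ket{11}$ and of unentangled modes~\cite{br}. That state is real, so $J_0$ and $J$ satisfy~\eqref{eq:TR}. With the singular values $x_\mu=|\cos2\theta_\mu|$ of the block of $J_0$ on the smaller subsystem, we obtain
\begin{align}
 E^\infty(\rho)=\sum_{\mu=1}^{N_A}\big[s(yx_\mu)-s(y)\big].
\end{align}
For $N\to\infty$ with $N_A/N\to f\in(0,\frac12]$, we insert the limiting level density of the $x_\mu$ from~\cite{bhk,hkm}. This gives the Page curve
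\begin{align}
 \lim_{N\to\infty}\frac{\braket{E^\infty}}{N}=\frac1\pi\int_0^{2\sqrt{f(1-f)}}{\rm d}x\,\frac{\sqrt{4f(1-f)-x^2}}{1-x^2}\big[s(yx)-s(y)\big].
\end{align}
For equal halves, the density is the arcsine law, and the integral equals
\begin{align}
 \frac12\Big[\log2-s(y)-1+\sqrt{1-y^2}-\log\frac{1+\sqrt{1-y^2}}{2}\Big].
\end{align}
At $y=1$ this is the pure state value $\log2-\frac12$ of~\cite{bhk}, and for small $y$ it behaves as $y^2/8$. The entanglement obeys a volume law for every $y>0$.

\section{Summary and outlook}\label{sec:summary}

We have evaluated the regularised relative entropy of entanglement of all time-reversal symmetric fermionic Gaussian states of finitely many modes, for any number of parties. It equals half of the mutual information, so the minimisation over separable states of arbitrarily many copies reduces to diagonalising the covariance matrix and its diagonal blocks. By the generalised Stein's lemma in the form of~\cite{hy}, the same number is the optimal exponent for certifying the entanglement of these states.

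The lower bound needs neither Gaussianity nor symmetry. It turns a measured two-point function of an interacting system into a quantitative certificate of entanglement. For a time-reversal symmetric covariance matrix, no better bound on $E^\infty$ can be drawn from these data, because the Gaussian state attains it.

The main question left open concerns states that violate~\eqref{eq:TR}. Complex conjugation preserves separability, so $E^\infty(\bar\rho)=E^\infty(\rho)$. By Theorem~\ref{thm:main}(b), the identity $E^\infty(\rho)=I(\rho)/2$ is thus equivalent to the additivity of $E^\infty$ on the pair $\rho,\bar\rho$. Either the formula holds for all Gaussian states, or some Gaussian state and its time reverse violate this additivity. The estimate~\eqref{eq:replica} cannot decide between these options, since it keeps only the modulus of a determinant.

Two further directions suggest themselves. First, inequality~\eqref{eq:corr} contains no dimensional constants, which makes an extension to free fermionic quantum fields plausible. Second, one may ask for a bosonic analogue. There the determinant in~\eqref{eq:replica} appears with a negative power, so a different argument would be required.

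\end{document}
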